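# Minimax rates for the mixing proportion in semiparametric Pareto mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of a Pareto density and an unknown symmetric distribution has been used to measure the share of firms that manipulate their earnings. We ask how accurately this share can be estimated when the second component is known only to be symmetric. Let the center of symmetry range over a sufficiently large bounded interval, and the other parameters over a compact set with nonempty interior. If this set avoids an explicit exceptional region, the minimax rate is $n^{-1/8}$, up to a logarithmic factor. If it contains an open part of the region, the rate is $n^{-1/12}$, again up to a logarithmic factor. The region consists of small mixing proportions with Pareto index between $1$ and $(\sqrt{33}-1)/4$. For indices above $1$, the lower bound $n^{-1/8}$ persists when the Pareto threshold is known and the symmetric density obeys a fixed, sufficiently large Lipschitz bound. We also construct a confidence set with finite-sample coverage that attains the upper bounds.

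**AMS 2000 subject classifications:** Primary 62G05; secondary 62C20.

**Keywords and phrases:** Semiparametric mixture models, Pareto mixture densities, Symmetry, Minimax rate, Confidence sets.

## 1. INTRODUCTION

The Return On Equity (ROE) figures reported by Chinese listed companies pile up just above zero. Huang et al. [9] describe them by the density

$$f(x)=\lambda\beta\alpha^\beta x^{-\beta-1}I(x\ge\alpha)+(1-\lambda)p(x-\mu),\tag{1}$$

where the Pareto component represents manipulated earnings and the unknown even density $p$ represents real earnings. They prove that (1) is identifiable when $p$ is continuous and $p(x)x^{\beta+1}\to0$. Their smoothed likelihood estimate of the manipulated share $\lambda$ is 10.2%. They give no rate of convergence.

How well can a symmetric distribution hide a Pareto component? One might expect it to do so poorly, since the Pareto density is one-sided, has a jump, and has only two parameters.

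Earlier work also points toward the parametric rate. For a known component mixed with a symmetric one, Bordes et al. [2] studied identifiability, and Bordes and Vandekerkhove [3] obtained $\sqrt n$-asymptotic normality. Hohmann and Holzmann [8] allowed an unknown location in the first component, and Ma and Yao [10] derived efficient estimators for a regular parametric component. See [13] for a survey. These limit theorems concern a fixed symmetric density under nondegeneracy conditions. Patra and Sen [11] and Arias-Castro and Jiang [1] gave confidence bounds for a different target, the largest weight that a background component can carry. Slow uniform rates are known in parametric mixtures whose components merge or vanish [5, 7]. We know of no minimax result for (1).

This paper makes three contributions, all for compact parameter sets on which both weights stay away from zero. First, we show that the worst-case error of every estimator of $\lambda$ is at least of order $n^{-1/8}$, even under the assumptions of [9]. Second, we determine the region in which the rate deteriorates to $n^{-1/12}$. Third, we give one procedure that attains both rates up to logarithms. It is also nearly $\sqrt n$-consistent at each fixed mixture that satisfies the assumptions of [9] and has $\mu\ne\alpha$.

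Section 2 states the rates and describes the least favorable mixtures. Section 3 presents the estimator, Section 4 returns to the ROE data, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. MODEL AND MINIMAX RATES

### 2.1 Model and main results

Write $\theta=(\lambda,\alpha,\beta)$, and let $h_\theta$ be the first term of (1). Let $\Theta\subset(0,1)\times(0,\infty)^2$ be compact with nonempty interior, and fix $M\ge3\max_\Theta\alpha$. We observe an independent sample of size $n$ from

$$F(dx)=h_\theta(x)\,dx+(1-\lambda)P(dx-\mu),\qquad\theta\in\Theta,\quad|\mu|\le M,\tag{2}$$

where $P$ is any probability measure symmetric about $0$. The minimax risk is

$$R_n=\inf_{\hat\lambda}\sup_{\theta,\mu,P}\mathrm E|\hat\lambda-\lambda|.$$

To describe the exceptional region, put

$$a=\frac12\Big(\frac1{\beta+1}+\frac1{\beta+2}\Big),\qquad b=\frac1\beta-a,\qquad\kappa=b-\beta a=\frac{4-\beta-2\beta^2}{2\beta(\beta+2)},$$

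and

$$U(x)=\begin{cases}b,&x<1,\\ x^{-\beta}(\kappa+\log x),&x\ge1.\end{cases}$$

Then $b>0$, and $\kappa\ge0$ exactly when $\beta\le\beta_*=(\sqrt{33}-1)/4\approx1.186$. Let $z$ be the largest $x\ge1$ with $U(x)\ge\beta a$, and let $z=1$ if there is none. We shall see that $z=1$ for $\beta\ge1.02$. Define

$$\lambda_*(\beta)=\Big[1+\frac2a\Big\{\frac1{(\beta-1)^2}+\frac\kappa{\beta-1}-\frac{b(z-1)}2\Big\}\Big]^{-1},$$

$$\mathcal E=\{\theta:1<\beta\le\beta_*,\ \lambda\le\lambda_*(\beta)\}.$$

The region $\mathcal E$ has nonempty interior, and $\lambda<0.01$ throughout it.

**Theorem 2.1.** *There are constants $C_1,C_2>0$, depending on $\Theta$ and $M$, such that the following hold for all large $n$.*

*(i) If $\Theta\cap\mathcal E$ is empty, then*
$$C_1n^{-1/8}\le R_n\le C_2(\log n/n)^{1/8}.$$

*(ii) If $\Theta\cap\mathcal E$ has nonempty interior, then*
$$C_1n^{-1/12}\le R_n\le C_2(\log n/n)^{1/12}.$$

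*The same bounds hold for estimating $\alpha$ or the vector $\theta$. They remain valid if $P$ must have a smooth, compactly supported density.*

By the last sentence, the continuity and tail conditions of [9] do not improve the rates. Under uniform smoothness conditions, a jump point can be located at rate $n^{-1}$ [6]. The next result shows that locating it does not remove the difficulty.

**Theorem 2.2.** *Fix $\lambda_0\in(0,1)$, $\alpha_0>0$, $\beta_0>1$ and $\mu_0<\alpha_0$. There is $L<\infty$ with the following property. Let $\alpha=\alpha_0$ be known, and let $(\lambda,\beta,\mu)$ range over any neighborhood of $(\lambda_0,\beta_0,\mu_0)$. Let $p$ range over the smooth, compactly supported even densities with Lipschitz constant at most $L$. Then the minimax risks for $\lambda$ and for $\beta$ are at least a positive multiple of $n^{-1/8}$ for all large $n$.*

### 2.2 Least favorable mixtures

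Consider two parameter values $(\theta_i,\mu_i)$ with $d=|\mu_2-\mu_1|>0$. Put $h_i=h_{\theta_i}$ and $D=h_2-h_1$. The reflections about the two centers compose to a translation by $2d$, which suggests the folding operator

$$\mathcal Wg(x)=\sum_{k\in\mathbb Z}\{g(x+2kd)-g(2\mu_1-x+2kd)\}.\tag{3}$$

The function $\mathcal Wg$ has period $2d$ and is odd about each point of the lattice $\mu_1+d\mathbb Z$. Pairing adjacent terms shows that $|\mathcal Wg|$ is at most the total variation of $g$.

Folding annihilates every density that is symmetric about either center. Hence $W=\mathcal WD$ is the part of $D$ that the symmetric components cannot cancel. When $\mu_2=\mu_1+d$, the rest is cancelled by the functions

$$\sigma_i(y)=\sum_{k\ge0}\{D(\mu_{3-i}-y_k)-D(\mu_{3-i}+y_k)\},\qquad y_k=y+(2k+1)d,\quad y\ge0.\tag{4}$$

**Lemma 2.3.** *Let $\mu_2=\mu_1+d$ and $w,\omega>0$. Suppose that $\sigma_1,\sigma_2\ge0$ and $|W|\le w$ almost everywhere, and that*
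$$\lambda_1+2\int_0^\infty\sigma_1\le1-\omega.$$
*If $wd$ is small enough in terms of $\omega$, there are even densities $p_1,p_2$ whose mixtures (1) satisfy $|f_2/f_1-1|\le C_\omega wd$ almost everywhere.*

This indicates where the exponents come from. If the thresholds lie on the lattice, the expansion of $W$ for small $d$ involves only the even derivatives of $h_i$ at $\alpha_i$. For a parameter change of order $d$, matching the jumps leaves $wd=O(d^4)$. Matching the second derivatives as well leaves $wd=O(d^6)$. The second match is usable only if the $\sigma_i$ are nonnegative and fit into the available mass, and these two requirements produce $\mathcal E$.

## 3. ESTIMATION PROCEDURE

### 3.1 A stability inequality

As in Butucea and Vandekerkhove [4], we measure asymmetry by the imaginary part of a characteristic function. Write $F^*(t)=\int e^{itx}F(dx)$, and define $h_\theta^*$ likewise. Put

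$$Q_\varepsilon(F;\theta,\mu)=\max_{t\in\{\varepsilon,2\varepsilon,\dots,\lceil\varepsilon^{-2}\rceil\varepsilon\}}\Big|\operatorname{Im}\big[e^{-i\mu t}\{F^*(t)-h_\theta^*(t)\}\big]\Big|.$$

The finite grid avoids moment conditions on $P$. It extends to high frequencies because $W$ is seen at the multiples of $\pi/d$.

**Theorem 3.1.** *Let $F$ follow (2) with parameters $(\theta_1,\mu_1,P)$. Let $(\theta_2,\mu_2)\in\Theta\times[-M,M]$ satisfy $Q_\varepsilon(F;\theta_2,\mu_2)\le\varepsilon$. There is a constant $C$, depending only on $\Theta$ and $M$, such that:*

*(i) $|\theta_2-\theta_1|\le C\varepsilon^{1/6}$;*

*(ii) $|\theta_2-\theta_1|\le C\varepsilon^{1/4}$ if $\Theta\cap\mathcal E$ is empty.*

*Moreover, with a constant that also depends on $F$:*

*(iii) $|\theta_2-\theta_1|\le C_F\varepsilon$ if $\mu_1\ne\alpha_1$ and $P$ has a continuous density with $p(x)x^{\beta_1}\to0$ as $x\to\infty$.*

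### 3.2 Estimator and confidence set

Let $F_n$ be the empirical distribution, with $n\ge2$. The procedure is as follows.

1. Set $\varepsilon_n=6(\log n/n)^{1/2}$.
2. Let $(\hat\theta,\hat\mu)$ be a measurable minimizer of $Q_{\varepsilon_n}(F_n;\theta,\mu)$ over $\Theta\times[-M,M]$.
3. Let $\mathcal C_n$ consist of all $\theta\in\Theta$ such that $Q_{\varepsilon_n}(F_n;\theta,\mu)\le\varepsilon_n/2$ for some $|\mu|\le M$.

**Theorem 3.2.** *Under every distribution (2), with probability at least $1-4/n$, the set $\mathcal C_n$ contains both $\theta$ and $\hat\theta$ and has diameter at most $2C\varepsilon_n^{1/6}$. Under the conditions of Theorem 3.1(ii) and (iii), the diameter bound improves to $2C\varepsilon_n^{1/4}$ and $2C_F\varepsilon_n$, respectively.*

## 4. IMPLICATIONS FOR THE ROE DATA

The estimates $\lambda=0.102$ and $\beta=2.911$ in [9] lie far from $\mathcal E$, so the relevant worst-case rate is $n^{-1/8}$.

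This rate also limits interval estimation. Our lower bounds use pairs of mixtures whose sample distributions are within $1/2$ in total variation. An interval with uniform 95% coverage must contain both values of $\lambda$ with probability at least $0.4$ under either mixture. Its worst-case expected length is therefore at least of order $n^{-1/8}$.

This does not show that the bootstrap interval in [9] is wrong for those data. It shows that a uniform guarantee of $\sqrt n$ accuracy needs more information about real earnings than symmetry, continuity and a lighter tail. The set $\mathcal C_n$ keeps its coverage without such information.

## 5. DISCUSSION

Model (1) has a nearly parametric rate at each fixed mixture covered by Theorem 3.1(iii), while its minimax exponent is $1/8$ or $1/12$ in the two cases of Theorem 2.1. Heinrich and Kahn [7] found a gap of this kind in finite mixtures, caused by merging components. Here the cause is a pair of nearby centers of symmetry.

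Three questions remain open. We have not removed the logarithms in Theorem 2.1. When $\Theta\cap\mathcal E$ is nonempty but has no interior, our proofs give only the lower bound in (i) and the upper bound in (ii). Finally, our least favorable densities depend on $n$ and spread some mass over a growing range, so a uniform tail bound on $p$ may change the exponents.

## APPENDIX A. PROOFS

We write $\lesssim$ for inequality up to a constant factor, and $\asymp$ when it holds in both directions. Put

$$c=\lambda\beta\alpha^\beta,\qquad H_\theta(x)=cx^{-\beta-1}\ \ (x>0),\qquad T_\theta(x)=\int_x^\infty h_\theta .$$

A subscript $i$ refers to $\theta_i$.

### A.1 The exceptional region

Through each $\theta$ passes a curve on which

$$H_\theta(\alpha)=\lambda\beta/\alpha\quad\text{and}\quad H_\theta''(\alpha)=\lambda\beta(\beta+1)(\beta+2)/\alpha^3$$

are constant. Along it, $d\log\alpha/d\beta=a$ and $d\log\lambda/d\beta=-b$. Hence $dT_\theta(x)/d\beta=-\lambda U(x/\alpha)$ for $x\ne\alpha$. Let $e$ be the tangent vector whose $\alpha$-coordinate is $2$. Then

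$$\partial_eT_\theta=-2V,\qquad V(x)=\frac\lambda{a\alpha}U(x/\alpha).\tag{5}$$

For a center $\mu$, define

$$\sigma(y)=V(\mu+y)+V(\mu-y)-V(0),\qquad y\in\mathbb R.$$

**Lemma A.1.** *(a) If, for some $\mu$, we have $\sigma\ge0$ almost everywhere and $\int\sigma\le1-\lambda$, then $\theta\in\mathcal E$.*

*(b) Every nonempty open subset of $\mathcal E$ contains a $\theta$ with the following property. For some $\mu\in(0,3\alpha)\setminus\{\alpha\}$, the function $\sigma$ has a positive lower bound on each compact set, and $\int\sigma<1-\lambda$.*

*Proof.* Rescale so that $\alpha=1$. Since $\sigma(y)\asymp y^{-\beta}\log y$ as $y\to\infty$, integrability is equivalent to $\beta>1$. In that case

$$\int\sigma=\frac{2\lambda}a\Big\{\frac1{(\beta-1)^2}+\frac\kappa{\beta-1}-b(\mu-1)\Big\}.\tag{6}$$

For $|y|>\mu-1$ we have $\sigma(y)=(\lambda/a)U(\mu+|y|)$. So if $\mu\le1$, nonnegativity is equivalent to $\kappa\ge0$. If $\mu>1$, then

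$$\sigma(y)\to(\lambda/a)\{U(2\mu-1)-\beta a\}\quad\text{as }y\uparrow\mu-1.\tag{7}$$

We have $\max_{x\ge1}U(x)\le e^{\beta\kappa-1}/\beta$, with equality for $\beta>1$ because the maximum is at $\log x=1/\beta-\kappa>0$. This maximum decreases in $\beta$, while $\beta a$ increases. At $\beta=1.02$ the former is below $0.419$ and the latter is above $0.421$. Thus nonnegativity with $\mu>1$ forces $\beta<1.02$ and $2\mu-1\le z$.

In both cases $\beta\le\beta_*$ and $\mu\le(1+z)/2$. Now (6) proves (a).

For (b), choose $\theta$ in the open set with $\max_{x\ge1}U\ne\beta a$, which excludes only one value of $\beta$. Openness gives $\kappa>0$ and $\lambda<\lambda_*(\beta)$. If the maximum is below $\beta a$, take $\mu$ slightly below $1$.

Otherwise, note that $U$ is unimodal on $[1,\infty)$. It is concave up to the point $x_0=e^{\ell-\kappa}<5$, which lies beyond the mode, where $\ell=(2\beta+1)/\{\beta(\beta+1)\}$. Also

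$$U(x_0)=\ell e^{\beta\kappa-\beta\ell}\le\tfrac32e^{-4/3}<\tfrac5{12}\le\beta a,$$

so $z<x_0$. Take $2\mu-1$ slightly below $z$. Then $\sigma$ is concave on $|y|<\mu-1$, with positive limits at the ends by (7). Outside that interval it is positive because $\kappa>0$. In either case (6) gives $\int\sigma<1-\lambda$. ∎

### A.2 Lower bounds

*Proof of Lemma 2.3.* Cancelling terms in (4) gives, almost everywhere,

$$D(x)+\sigma_2(|x-\mu_2|)-\sigma_1(|x-\mu_1|)=W(x)I(\mu_1<x<\mu_2).\tag{8}$$

Put $\gamma=4w/\omega$ and $q_i(x)=\frac\gamma2e^{-\gamma|x-\mu_i|}$. Define $p_i$ by

$$(1-\lambda_i)p_i(x-\mu_i)=\sigma_i(|x-\mu_i|)+q_i(x)\Big\{A_i+\operatorname{sgn}(x-\mu_i)\frac{W(x)}\gamma\Big\},\tag{9}$$

where the constant $A_i$ makes $\int p_i=1$. Each $p_i$ is even, because $W$ is odd about $\mu_i$. Since $|W|/\gamma\le\omega/4$, we have $3\omega/4\le A_1\le5/4$. Hence $p_1\ge0$ and $f_1\ge\omega q_1/2$.

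For small $\gamma d$ we have $|q_2-q_1|\lesssim\gamma d\,q_1$. Outside $(\mu_1,\mu_2)$ the two signs in (9) agree. Inside it, the terms of $f_2-f_1$ that contain $W$ add up, by (8), to

$$W\{1-(q_1+q_2)/\gamma\}=O(\gamma d)q_1.$$

Therefore $f_2-f_1=(A_2-A_1)q_2+O(\gamma d)q_1$ on the whole line. Integration gives $A_2-A_1=O(\gamma d)$. So $p_2\ge0$ when $wd$ is small, and the ratio bound follows. ∎

We use the lemma through the two-point method [12, Chapter 2]. The chi-square divergence between the two sample distributions is at most $\{1+(C_\omega wd)^2\}^n-1$. If $wd$ is a small multiple of $n^{-1/2}$, their total variation distance is at most $1/4$.

Mollifying, applying a wide even cutoff and renormalizing makes each $p_i$ smooth and compactly supported, with arbitrarily small $L_1$ error. We can thus keep the distance below $1/2$, while at most doubling any Lipschitz bound. The minimax risk for each coordinate of $\theta$ is then at least a quarter of the difference between its two values.

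*Proof of the lower bound in Theorem 2.1(i).* Let $\theta_1=(\lambda,\alpha,\beta)$ be any interior point of $\Theta$. Obtain $\theta_2$ by lowering the threshold to $\alpha-\eta$ while keeping $c$ and $\beta$ fixed. Then

$$D(x)=H_1(x)I(\alpha-\eta\le x<\alpha),\qquad\lambda_2-\lambda_1\asymp\eta.$$

For a small constant $c_0>0$, put

$$d=\frac\eta{2\lfloor c_0\eta^{-2}\rfloor},\qquad\mu_1=\alpha-\eta/2,\qquad\mu_2=\mu_1+d.$$

Both centers lie at or to the right of the midpoint of the support of $D$, and $H_1$ is decreasing. So every term in (4) is nonnegative almost everywhere. At most $y/d$ integers $k\ge0$ satisfy $(2k+1)d<y$, whence

$$\int_0^\infty\sigma_1\le\frac1d\int(\mu_2-x)D(x)\,dx.\tag{10}$$

The right side is $O(\eta^3/d+\eta)=O(c_0+\eta)$. Thus the mass condition of Lemma 2.3 holds with a fixed $\omega$ when $c_0$ and $\eta$ are small.

Since $\eta$ is a multiple of $2d$, folding annihilates the indicator of $[\alpha-\eta,\alpha)$. After subtracting $H_1(\alpha)$ times this indicator, $D$ has total variation $O(\eta)$. So we may take $w\asymp\eta$, and then $wd\asymp\eta^4$. Let $\eta$ be a small multiple of $n^{-1/8}$. ∎

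The other two lower bounds share an estimate. Suppose that $\alpha_1\in\mu_1+d\mathbb Z$, $\alpha_2-\alpha_1\in2d\mathbb Z$ and $|\theta_2-\theta_1|=O(d)$. Put $G(y)=H_2(\alpha_2+y)-H_1(\alpha_1+y)$. With $t=k\pi/d$, the $k$th sine coefficient of $W(\alpha_1+\cdot)$ on $(0,d)$ is $(2/d)\int_0^\infty G(y)\sin(ty)\,dy$. Integration by parts gives

$$\int_0^\infty G(y)\sin(ty)\,dy=\frac{G(0)}t-\frac1{t^2}\int_0^\infty G''(y)\sin(ty)\,dy.$$

Each derivative of $G$ has supremum and total variation $O(d)$, so its sine transform is $O(d/t)$. Applying the identity once or twice and summing over $k$ yields

$$W=O(d^3)\ \text{ if }G(0)=0,\qquad W=O(d^5)\ \text{ if }G(0)=G''(0)=0.\tag{11}$$

*Proof of Theorem 2.2.* Take $\theta_1=(\lambda_0,\alpha_0,\beta_0)$, $\mu_1=\mu_0$ and $d=(\alpha_0-\mu_0)/N$ for a large integer $N$. Put

$$\mu_2=\mu_1+d,\quad\alpha_2=\alpha_0,\quad\beta_2=\beta_0+c_0d,\quad\lambda_2=\lambda_0\beta_0/\beta_2.$$

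The jumps agree. So $D$ is continuous, nonpositive and supported to the right of both centers, and every term in (4) is nonnegative. Because $\beta_0>1$, the bound (10) is $O(c_0)$. For small $c_0$, Lemma 2.3 and (11) apply with $wd\asymp d^4$.

For $x>\alpha_0$ we have $|D'(x)|\lesssim d\,x^{-\beta_0-2}\{1+\log(x/\alpha_0)\}$. Its sums along progressions of step $2d$ are bounded, so $\sigma_1$, $\sigma_2$ and $W$ are Lipschitz uniformly in $d$. Since $W(\mu_i)=0$, so are the densities (9). Both $\lambda$ and $\beta$ change by order $d$, and we take $d$ close to a small multiple of $n^{-1/8}$. ∎

*Proof of the lower bound in Theorem 2.1(ii).* Choose $\theta_1=\theta$ in the interior of $\Theta\cap\mathcal E$, and $\mu_1=\mu$, as in Lemma A.1(b). Put $d=|\alpha-\mu|/N$ and $\mu_2=\mu+d$. Let $\theta_2$ be the point with $\alpha_2=\alpha+2d$ on the curve of Section A.1. Then $\lambda_1-\lambda_2\asymp\beta_2-\beta_1\asymp d$, and (11) gives $W=O(d^5)$.

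Uniformly in $x$,

$$-\sum_{k\ge0}D(x+2kd)=V(x-2d)+o(1).$$

For $x\ge\alpha_2$, this is a Riemann sum approximation to (5). For $x<\alpha_2$, exactly one point of the progression lies in $[\alpha,\alpha_2)$. It contributes $\lambda\beta/\alpha+o(1)$, and $\lambda\beta/\alpha=V(0)-V(\alpha)$.

Substitution in (4) gives, uniformly in $y\ge0$,

$$\sigma_1(y)=\sigma(y)+o(1),\qquad\sigma_2(y)=V(\mu-d+y)+V(\mu-d-y)-V(0)+o(1).$$

As $\mu\ne\alpha$, at most one of the arguments $\mu-d\pm y$ is near the jump of $V$. Hence both $\sigma_i$ are eventually positive on any fixed compact set.

Beyond a fixed point, $0\le-D(x)\lesssim d\,x^{-\beta-1}\log x$. So $0\le\sigma_i(y)\lesssim y^{-\beta}\log y$ for all $y$ beyond a fixed point. Thus $\sigma_i\ge0$, and dominated convergence gives $2\int_0^\infty\sigma_1\to\int\sigma<1-\lambda$. Lemma 2.3 applies with $wd\asymp d^6$. Take $d$ close to a small multiple of $n^{-1/12}$. ∎

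### A.3 Upper bounds

*Proof of Theorem 3.1.* We may assume $\varepsilon\le1$. Put

$$s=\mu_2-\mu_1,\quad d=|s|,\quad\delta=|\theta_2-\theta_1|,\quad\eta=|\alpha_2-\alpha_1|,\quad\rho=|c_2-c_1|+|\beta_2-\beta_1|.$$

Then $\delta\asymp\rho+\eta$. Let $S=F-h_1\,dx$, and define

$$r(t)=e^{-i\mu_1t}S^*(t),\qquad\Delta(t)=\int D(x)\sin\{t(x-\mu_2)\}\,dx.$$

The function $r$ is real and $|r|\le1$. The hypothesis says that

$$|r(t)\sin(st)+\Delta(t)|\le\varepsilon\quad\text{on the grid}.\tag{12}$$

**Step 1: test functions.** If $Z$ has the gamma distribution with shape $\beta+1$ and rate $\alpha$, then $h_\theta^*(t)=H_\theta(\alpha)e^{i\alpha t}\,\mathrm E(Z-it)^{-1}$. It follows that $|\Delta(t)|+|\Delta'(t)|\lesssim1/t$. Moving to the next grid point when $t\le1/\varepsilon$, we obtain

$$|\Delta(t)|\le|\sin(dt)|+C\varepsilon(1+1/t),\qquad t>0.\tag{13}$$

Fix $\psi\in C_c^\infty(0,1)$, and let $\psi_I$ be its affine transplant to an interval $I$. If $I$ lies in a fixed bounded part of $(0,\infty)$, the sine transform of $\psi_I$ is $O(|I|\min\{t,1,(|I|t)^{-3}\})$. Fourier inversion and (13) give

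$$\Big|\int\psi_I(y)\{D(\mu_2+y)-D(\mu_2-y)\}\,dy\Big|\lesssim\varepsilon+d/|I|.\tag{14}$$

For $d>0$, call an interval between consecutive points of $\mu_1+d\mathbb Z$ a *cell*. By (13) and $d\le2M$,

$$\int_0^dW(\mu_2+y)\sin(k\pi y/d)\,dy=\Delta(k\pi/d)=O(\varepsilon),\qquad k\ge1.$$

If $I$ lies in a cell, the sine coefficients of $\psi_I$ on that cell are $O((|I|/d)\min\{1,(k|I|/d)^{-3}\})$. Their absolute sum is bounded, so

$$\Big|\int\psi_IW\Big|\lesssim\varepsilon.\tag{15}$$

Write $D=D_0+D_1$ with $D_1=(H_2-H_1)I(x\ge\alpha_2)$. The supremum and total variation of $D_1$ are $O(\rho)$. The function $D_0$ equals $\pm H_1$ between the thresholds and vanishes elsewhere.

For any $\nu$, the difference $D_0(\nu+y)-D_0(\nu-y)$ has constant sign and modulus $\gtrsim\eta$ on some interval in $(0,\infty)$ of length at least $\eta/8$. This is clear if $\nu$ is not between the thresholds. Otherwise, let its distances to them be $l\le l'$. Use $(l,l')$ if $l\le\eta/4$. If $l>\eta/4$, use $(l/2,l)$ and the fact that $-H_1'$ is bounded below there.

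Take $\psi\ge0$, $\psi\not\equiv0$. Applying (14) with $\nu=\mu_2$, and (15) with $\nu$ the lattice point nearest $\alpha_1$, gives

$$\eta\lesssim\rho+\varepsilon^{1/2}+d^{1/3},\qquad\text{and}\qquad\eta\lesssim\rho+\varepsilon^{1/2}\ \text{ if }\eta<d/2.\tag{16}$$

Parts (i) and (ii) follow by contradiction from the next claim, which we prove in Steps 2–5.

*Claim. Every sequence of instances with $\varepsilon=o(\delta^4)$ has a subsequence on which $\delta^6=O(\varepsilon)$ and $\theta_1$ converges to a point of $\mathcal E$.*

We pass to subsequences freely, so that all bounded parameters converge. Constants may now depend on the sequence.

**Step 2: the centers merge.** Call an open subinterval $I$ of a cell *regular* if it avoids $\alpha_i+2d\mathbb Z$ and $2\mu_1-\alpha_i+2d\mathbb Z$ for $i=1,2$. These points cut each cell into at most three regular intervals. On such an interval,

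$$\mathcal Wh_i(x)=\sum_{k\ge0}\{H_i(x+u_i+2kd)-H_i(v_i-x+2kd)\}.\tag{17}$$

Here $u_i\in2d\mathbb Z$ and $v_i\in2\mu_1+2d\mathbb Z$ are the constants that place $x+u_i$ and $v_i-x$ in $(\alpha_i,\alpha_i+2d)$. As $x$ runs over a period, $x+u_i$ runs once over that interval. Therefore

$$\text{the average of }u_2-u_1\text{ over a period is }\alpha_2-\alpha_1.\tag{18}$$

Suppose that $d$ has a positive limit. For the limiting parameters, (15) gives $\mathcal Wh_1=\mathcal Wh_2$ on every regular interval. The right side of (17) is analytic on $(-u_i,v_i)$ and is asymptotic to $c_i(x+u_i)^{-\beta_i-1}$ at the left end. Analytic continuation shows that the limiting values of $u_i$, $c_i$ and $\beta_i$ agree for $i=1,2$. With (18), this gives $\delta\to0$.

Fix a compact subinterval of a limiting regular interval. Eventually $u_1=u_2$ and $v_1=v_2$ there. Unless $\rho=0$, the function $W/\rho$ converges uniformly there to a nontrivial combination of the $c$- and $\beta$-derivatives of (17). This combination is analytic and unbounded at $-u_1$, so it does not vanish on the subinterval. Thus (15) gives $\rho\lesssim\varepsilon$. By (16), $\delta\lesssim\varepsilon^{1/2}$, a contradiction. Hence $d\to0$.

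**Step 3: $\delta=O(d)$.** Apply (14) on $I=(2M,3M)$, where the difference in the integrand is $(H_2-H_1)(\mu_2+y)$. The functions $x^{-\beta-1}$ and $x^{-\beta-1}\log x$ are linearly independent, so the same normalization gives $\rho\lesssim\varepsilon+d$. By (16), $\delta^3\lesssim d$. In particular,

$$d>0,\qquad\delta\to0,\qquad\varepsilon=o(\delta d),\qquad\rho\lesssim d.$$

Call a regular interval *long* if its length is at least a fixed multiple of $d$. Every cell contains one. If $u_1\ne u_2$ on a long interval $I$, then a translate of $I$ lies between the thresholds, so $\eta\gtrsim d$. Since $|u_2-u_1|\le\eta+2d$, we have $|u_2-u_1|\lesssim\eta$ in all cases. The same holds for $v_2-v_1$.

Termwise differentiation of (17) now gives $W^{(6)}=O(\delta/d)$ on $I$. So $W$ is within $O(\delta d^5)$ of its Taylor polynomial of degree five. Apply (15) to six test functions dual to $1,y,\dots,y^5$ on $(0,1)$. The coefficients of the polynomial, rescaled to $(0,1)$, are then $O(\varepsilon/d+\delta d^5)$. Consequently

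$$|W^{(j)}|\lesssim\varepsilon d^{-j-1}+\delta\quad\text{on }I,\qquad0\le j\le5.\tag{19}$$

Comparing the derivative of (17) with an integral gives

$$W'=-\{H_2(\alpha_2)-H_1(\alpha_1)\}/d+O(1).$$

Therefore $\eta\lesssim\rho+|H_2(\alpha_2)-H_1(\alpha_1)|\lesssim d+\varepsilon/d$. As $\varepsilon/d=o(\delta)$, we conclude that $\delta\lesssim d$, and hence $\varepsilon=o(\delta d^3)$.

**Step 4: the direction of the error.** On a long interval, (19) gives $W=o(1)$. Replacing $H_2$ by $H_1$ in (17) changes $W$ by $\mathcal WD_1=O(\rho)$. The remaining sums telescope, so

$$W=-H_1(\alpha_1)\Big\{\frac{u_2-u_1}{2d}-\frac{v_2-v_1}{2d}\Big\}+o(1).$$

Both fractions are bounded integers, so eventually they are equal. Write $\tau=u_2-u_1=v_2-v_1$ and $K(x)=H_2(x+\tau)-H_1(x)$. Then

$$W(x)=\sum_{k\ge0}\{K(x+u_1+2kd)-K(v_1-x+2kd)\}.$$

Each derivative of $K$ has supremum and total variation $O(\delta)$ on $[\alpha_1,\infty)$. For even $j$, comparison with an integral gives $W^{(j+1)}=-K^{(j)}(\alpha_1)/d+O(\delta)$. By (19),

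$$|H_2^{(j)}(\alpha_1+\tau)-H_1^{(j)}(\alpha_1)|\lesssim\varepsilon d^{-j-1}+\delta d,\qquad j=0,2,4.\tag{20}$$

For $j=0,2$ the right side is $o(\delta)$, and hence $o(d)$. Since $\tau\in2d\mathbb Z$, the case $j=0$ shows that all long intervals have the same $\tau$. Along a subsequence, each of the at most six regular intervals that make up two adjacent cells is long or has length $o(d)$. Also $u_2-u_1=O(d)$ on all of them. So (18) gives

$$\alpha_2-\alpha_1=\tau+o(d).\tag{21}$$

The function $H(x)=cx^{-\beta-1}$ satisfies

$$\frac{H''}H=\frac{(\beta+1)(\beta+2)}{x^2},\qquad\frac{HH^{(4)}}{(H'')^2}=\frac{(\beta+3)(\beta+4)}{(\beta+1)(\beta+2)}.$$

Thus $(H,H'')$ has nonsingular Jacobian in $(c,\beta)$, and $(H,H'',H^{(4)})$ has nonsingular Jacobian in $(c,\beta,x)$.

If $\tau=0$, the first fact and (20) give $\rho=o(\delta)$. Then (21) and (16) give $\eta=o(\delta)$, which is impossible. So $|\tau|\ge2d$ and $\delta\asymp d$. The second fact and (20) give $d\lesssim\varepsilon d^{-5}+d^2$, so

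$$\delta^6\lesssim\varepsilon.$$

Moreover, by (20) and (21), the limit of $(\theta_2-\theta_1)/s$ is a direction in which $H_\theta(\alpha)$ and $H_\theta''(\alpha)$ are stationary. Its $\alpha$-coordinate is a nonzero even integer. Hence

$$(\theta_2-\theta_1)/s\to me\quad\text{for some integer }m\ne0.\tag{22}$$

**Step 5: positivity.** Let $(\theta,\mu)$ be the common limit of the parameters. Let $S_\varepsilon$ be the image of $S$ under $x\mapsto x-\mu_1$, reduced modulo $2\pi/\varepsilon$ to $[-\pi/\varepsilon,\pi/\varepsilon)$. Along a subsequence, $S_\varepsilon$ converges vaguely to a symmetric nonnegative measure $S_0$ of mass at most $1-\lambda$.

Let $\phi\in C_c^\infty(\mathbb R)$ be odd, and let $\phi_\varepsilon$ be its periodization with period $2\pi/\varepsilon$. This is a sine series with frequencies in $\varepsilon\mathbb N$. Its coefficients have bounded absolute sum, and those beyond the grid have absolute sum $O(\varepsilon)$. By (12),

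$$\int\phi_\varepsilon(x-\mu_2)\{S(dx)-D(x)\,dx\}=O(\varepsilon).$$

The integral against $S$ equals $\int\{\phi(y-s)-\phi(y)\}S_\varepsilon(dy)$. In the integral against $D$, replacing $\phi_\varepsilon$ by $\phi$ costs $o(\delta)$, because $|D(x)|\lesssim\delta x^{-1-\min\beta_i}\log x$ for large $x$. Integrating by parts, we obtain

$$-s\int\phi'\,dS_0=\int\phi'(y)(T_2-T_1)(\mu_2+y)\,dy+O(\varepsilon)+o(\delta+d).\tag{23}$$

Divide by $s$, and use (5), (22) and the evenness of $\phi'$. This gives $\int\phi'\,dS_0=m\int\phi'\sigma$.

Every even test function with integral zero has the form $\phi'$. So $S_0-m\sigma\,dy$ is a multiple of Lebesgue measure. The multiple is zero, because $S_0$ is finite and $\sigma$ vanishes at infinity. Since $\sigma(y)>0$ for large $y$, we have $m\ge1$. Thus $\sigma\ge0$ almost everywhere and $\int\sigma\le1-\lambda$. Lemma A.1(a) gives $\theta\in\mathcal E$. This proves the claim, and with it (i) and (ii).

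**Step 6: a fixed mixture.** Suppose that (iii) fails for a fixed $F$ with parameters $(\theta,\mu,p)$. Then there is a sequence with $\varepsilon=o(\delta)$. By (i), $\delta\to0$, so $\Delta\to0$ uniformly. Since $r>0$ near zero, (12) forces $s\to0$.

Now (23) holds with $S_0=(1-\lambda)p\,dy$. Let $(v,\zeta)\ne0$ be a limit of $(\theta_2-\theta_1,s)/(\delta+d)$. As in Step 5,

$$-2\zeta(1-\lambda)p(y)=\partial_vT_\theta(\mu+y)+\partial_vT_\theta(\mu-y)-v_\lambda\quad\text{almost everywhere}.$$

For $x>\alpha$, $\partial_vT_\theta(x)$ has the form $x^{-\beta}(A+B\log x)$. The tail condition forces $A=B=0$. Hence $c$ and $\beta$ are stationary along $v$, and

$$\partial_vT_\theta(x)=-v_\alpha H_\theta(\alpha)I(x<\alpha).$$

The right side of the previous identity then jumps at $y=|\alpha-\mu|>0$ unless $v_\alpha=0$. Continuity of $p$ gives $v=0$, and then $\zeta=0$, a contradiction. ∎

*Proof of Theorem 3.2 and of the upper bounds in Theorem 2.1.* Apply Hoeffding's inequality to the real and imaginary parts of $F_n^*(t)$. At each $t$,

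$$\Pr\{|F_n^*(t)-F^*(t)|>\varepsilon_n/2\}\le4e^{-n\varepsilon_n^2/16}\le4n^{-2}.$$

The grid has at most $n$ points. So, with probability at least $1-4/n$, all these deviations are at most $\varepsilon_n/2$.

The true parameters satisfy $Q_{\varepsilon_n}(F;\theta,\mu)=0$. On this event, therefore, $\theta$ and $\hat\theta$ belong to $\mathcal C_n$, and every point of $\mathcal C_n$ satisfies the hypothesis of Theorem 3.1 with $\varepsilon=\varepsilon_n$. The diameter bounds follow. The complementary event contributes at most $4\operatorname{diam}(\Theta)/n$ to the risk. ∎
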